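\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\PY}{\operatorname{PY}}
\newcommand{\Lam}{\operatorname{Lam}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\G}{\mathcal G}

\title{Noisy Policies Are Pitman--Yor: The Markov Kernel of RLVR and a Sharp Crossover Threshold in a Shared-Strategy Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After reinforcement learning with verifiable rewards (RLVR), prompts that shared a base success probability $p$ can have very different success probabilities $q$, and this dispersion lets the base model win at large sampling budgets $k$. The kernel $H(q\mid p)$ has been estimated from data. We derive a law for it from a universality theorem. Take a softmax over any finite set of solution strategies, with any logits, and add independent Gaussian noise of scale $\sigma$. For most large $\sigma$, a fixed number of draws from the noisy policy is close in total variation to draws from a Pitman--Yor process centered at the mean policy. The bound depends on neither the logits nor the number of strategies. Averaged over the noise, pass@$k$ is then determined by pass@1 and one parameter $\alpha$, the probability that two draws differ. KL-regularized RLVR over shared strategies produces this noise through its finite training set, provided the set is large and pairwise reward differences have nearly equal variances.

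We then solve a model with $M$ strategies of two skill levels, nearly uncorrelated successes, a nearly flat base policy, $N\gg\log^3M$ training prompts and a vanishing KL coefficient $\lambda$. Averaged over training sets, the kernel converges to Lamperti's law with $\alpha=\min(1,\lambda/\lambda_c)$, for an explicit $\lambda_c\asymp(N\log M)^{-1/2}$. Held-out pass@1 has the same limit for every $\alpha$, but the limiting pass@$k$ curves cross if and only if $\alpha<1$. The law gives a sharp ceiling on the first-loss budget, separates the mean slope from the quantile slopes, and shows that prompts which stop being solved collapse onto one wrong strategy. In the same model, supervised fine-tuning, strictly concave objectives and interpolation toward the base each improve pass@1 with no crossover in the limit.
\end{abstract}

\section{Introduction}\label{sec:intro}

Why should two prompts of equal difficulty come out of RLVR with opposite fates? Since \citet{yue2025}, the loss of an RLVR model to its base at large $k$ has often been read as sharpening, with easy prompts gaining and hard prompts losing. \citet{yang2026} showed that paired success counts do not fit this reading. In that study, two competition problems each solved $14$ times in $128$ base attempts are solved $105$ times and $0$ times after training. The average hard prompt improves, while a few percent of prompts lock onto a repeated wrong answer. A single fitted response curve has log-odds slope above one, although the conditional mean has slope below one. In controlled runs, GRPO falls behind the base and supervised fine-tuning (SFT) stays ahead.

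\citet{yang2026} summarizes these findings by treating RLVR as a Markov kernel $H(q\mid p)$, estimates the kernel, and asks what makes a minority of prompts collapse. An exact identity in that paper attributes the dispersion to a prompt-specific log-odds offset, but leaves the law of the offset unspecified. One might expect no general answer, since the offset depends on the whole base policy.

We show that there is one when the update contains a large component that is independent across solution strategies. Such noise concentrates the policy on a few strategies, and for most noise scales it does so in only one way. The weights of the surviving strategies follow a one-parameter law. Their identities are independent draws from the mean policy. The base policy and the useful part of the update matter only through that parameter and that mean.

This noise can come from training itself. A finite training set ranks nearly equivalent strategies by chance, and the RLVR objective gives no reason to resist the ranking, because it is linear in the success probability. In the model we solve, the generalization gap of pass@1 vanishes while pass@$k$ changes by a constant amount.

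\paragraph{Summary of contributions.}
\begin{enumerate}
\item \textbf{A universality theorem for noisy policies (\S\ref{sec:univ}).} For arbitrary logits with independent Gaussian noise, we bound the total variation distance to a Pitman--Yor process, on average over the noise scale (Theorem~\ref{thm:univ}). We transfer the bound to the KL-regularized optimum over shared strategies whose reward differences have nearly equal variances (Theorem~\ref{thm:rl}).
\item \textbf{Slopes, lock-in and crossovers from one kernel (\S\ref{sec:kernel}).} For the resulting Lamperti kernel we obtain the quantile slopes, the probability and form of lock-in, the first-loss ceiling and the pass@$k$ tail exponent (Theorem~\ref{thm:kernel}).
\item \textbf{A sharp threshold (\S\ref{sec:threshold}).} In a two-level model with nearly uncorrelated strategies, we find the exact KL coefficient below which a crossover occurs in the limit (Theorem~\ref{thm:threshold}). Far below this scale, pass@$k$ collapses to pass@1 under any dependence between strategies, provided the base gives the best strategies enough mass (Proposition~\ref{prop:free}).
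\item \textbf{Training without a crossover (\S\ref{sec:modes}).} In the two-level model, SFT, strictly concave objectives and geometric interpolation all have deterministic limiting kernels (Theorem~\ref{thm:modes}).
\end{enumerate}
All proofs are in Appendix~\ref{app:proofs}.

\section{Universality: Noisy Policies Are Pitman--Yor Processes}\label{sec:univ}

\subsection{Arbitrary Logits with Independent Noise}

A policy is a distribution over $M$ solution strategies. A strategy is a class of responses that is either right or wrong on a given prompt. Fix real numbers $z_1,\dots,z_M$ and a scale $\sigma>0$, and set
\begin{equation}\label{eq:noisy}
\pi(s)=\frac{\exp(z_s+\sigma g_s)}{\sum_{s'}\exp(z_{s'}+\sigma g_{s'})},\qquad g_1,\dots,g_M\ \text{i.i.d.}\ N(0,1).
\end{equation}
The logits $z_s$ contain the base policy and the systematic part of the update. They may favor correct strategies in any way. Given $\pi$, draw $s_1,s_2,\dots$ independently from it, and define
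\[
\mu=\E\pi,\qquad \alpha=\Pr(s_1\ne s_2),\qquad \delta=\E\big|g_{s_1}/\sigma-\alpha\big|.
\]
All three depend on $\sigma$. The \emph{record} of $k$ draws is the partition of $\{1,\dots,k\}$ into blocks of equal strategies, with each block labeled by its strategy. Its law includes the randomness of $\pi$.

The Pitman--Yor process $\PY(\alpha,\mu)$, with discount $\alpha\in[0,1]$ and concentration zero, generates a record sequentially \citep{pitmanyor1997,pitman2006}. The first draw opens a block. If $n$ draws occupy $b$ blocks of sizes $n_1,\dots,n_b$, the next draw joins block $j$ with probability $(n_j-\alpha)/n$ and opens a new block with probability $b\alpha/n$. Each new block gets an independent label from $\mu$. We write $K_k$ for the number of blocks after $k$ draws. The rule gives $\E K_{n+1}=(1+\alpha/n)\E K_n$, so
\begin{equation}\label{eq:blocks}
\E K_k=\frac{\Gamma(k+\alpha)}{\Gamma(1+\alpha)\Gamma(k)}\le\frac{k^\alpha}{\Gamma(1+\alpha)}.
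\end{equation}

\begin{theorem}[Universality]\label{thm:univ}
Let $d_k(\sigma)$ be the total variation distance between the records of $k$ draws from \eqref{eq:noisy} and from $\PY(\alpha,\mu)$. For all $M$, all logits, all $k\ge1$ and all $\sigma>0$,
\begin{equation}\label{eq:pointwise}
d_k(\sigma)\le 8k^{3/2}\sqrt{\delta+3/\sigma}.
\end{equation}
Moreover, for every $S\ge1$,
\begin{equation}\label{eq:average}
\frac1S\int_S^{2S}d_k(\sigma)\,d\sigma\le 33\,k^{3/2}S^{-1/4}.
\end{equation}
\end{theorem}

Why do the logits drop out? Give each strategy an exponential clock whose rate is its unnormalized weight, so that draws occur in the order in which clocks ring. In logarithmic time, the density of a strategy's first ring has logarithmic derivative equal to the conditional mean of $g_s/\sigma$. By convexity, for most $\sigma$ the strategies that are drawn all have $g_s/\sigma\approx\alpha$. Their discovery rates therefore grow at a common speed and keep fixed proportions, which makes each new strategy a fresh draw from $\mu$. The average over $\sigma$ is there to discard scales at which two groups with different typical values of $g_s$ are tied for the lead.

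Since the theorem controls labels as well as block sizes, it applies to every verifier at once.

\begin{corollary}[Two numbers determine pass@$k$]\label{cor:two}
For any set $C$ of correct strategies, put $Q=\pi(C)$ and $\theta=\E Q$. Then
\[
\big|\E(1-Q)^k-\E(1-\theta)^{K_k}\big|\le d_k(\sigma).
\]
\end{corollary}

Indeed, the two expectations are the probabilities that no block has a label in $C$. Thus $k$ attempts are worth $K_k$ independent attempts at the mean success rate. We call a policy \emph{frozen} when $\alpha<1$ in the limit under study, so that $K_k$ grows more slowly than $k$.

\subsection{Where the Noise Comes From}

Equation~\eqref{eq:noisy} holds exactly for a log-linear policy whose features on a held-out prompt include components that are standard Gaussian and independent across strategies. If training changes the weights on these components by $w$, the update contributes noise of scale $\|w\|_2$, whatever algorithm produced $w$.

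The next result needs no Gaussian assumption. As in \citet{liu2026}, let strategies be shared across prompts. Strategy $s$ earns reward $r_s(x)\in\{0,1\}$ on prompt $x$ and has mean reward $R_s=\E r_s(x)$. Let $\hat R_s$ be its average reward on $N$ i.i.d.\ training prompts, and let the base policy $\pi_0$ have full support. KL-regularized RLVR returns
\begin{equation}\label{eq:gibbs}
\pi_\lambda=\arg\max_\pi\Big\{\sum_s\pi(s)\hat R_s-\lambda\KL(\pi\|\pi_0)\Big\},\qquad \pi_\lambda(s)\propto\pi_0(s)e^{\hat R_s/\lambda}.
\end{equation}
This is also the policy reached by unregularized exponentiated-gradient ascent at time $1/\lambda$.

\begin{theorem}[A finite training set supplies the noise]\label{thm:rl}
For $v\in(0,1]$, put $\chi=\max_{s\ne s'}|\Var\{r_s(x)-r_{s'}(x)\}-2v|$. The record of $k$ draws from $\pi_\lambda$, averaged over training sets, is within total variation
\[
C_k\Big(\frac1{\lambda^3N^2}+\frac{\chi}{\lambda^2N}\Big)
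\]
of the record of \eqref{eq:noisy} with $z_s=\log\pi_0(s)+R_s/\lambda$ and $\sigma=\lambda^{-1}\sqrt{v/N}$. Here $C_k$ depends only on $k$.

In particular, fix $k$ and $v\le1/2$, draw $\sigma$ uniformly from $[S,2S]$, and train on $N=\lceil v/(\lambda\sigma)^2\rceil$ prompts. If $S\to\infty$, $\lambda S^4\to0$ and $\chi S^2\to0$, then the distance to $\PY(\alpha,\mu)$, averaged over $\sigma$, tends to zero.
\end{theorem}

Changing $N$ at fixed $\lambda$ changes the noise and leaves $z_s$ alone. So the conclusion holds for most training-set sizes, with no condition on the base policy or the mean rewards. Through Corollary~\ref{cor:two}, it covers every test prompt, including prompts outside the training distribution.

\section{The Lamperti Kernel: Slopes, Lock-in and the Crossover}\label{sec:kernel}

For $0<\alpha<1$, let $Y,Y'$ be independent positive stable variables with $\E e^{-tY}=e^{-t^\alpha}$. The law $\Lam(\alpha,\theta)$ of \citet{lamperti1958} is the law of the variable $Q$ defined by
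\begin{equation}\label{eq:lamperti}
\logit Q=\frac1\alpha\logit\theta+\log\frac{Y}{Y'}.
\end{equation}
We set $\Lam(1,\theta)$ to be the point mass at $\theta$ and $\Lam(0,\theta)$ to be Bernoulli$(\theta)$. Draws from $\PY(\alpha,\mu)$ are conditionally i.i.d.\ from a normalized $\alpha$-stable random measure \citep[Chapters~3--4]{pitman2006}. Hence
\begin{equation}\label{eq:dual}
\E(1-Q)^k=\E(1-\theta)^{K_k}\quad\text{for }Q\sim\Lam(\alpha,\theta).
\end{equation}
By Corollary~\ref{cor:two}, these are the limiting moments of the success probability of a noisy policy. Equation~\eqref{eq:lamperti} has the form of the tilt identity in \citet{yang2026}, and it assigns a law to the unspecified offset.

Now let the base success probability $p$ have law $F$ on $(0,1)$. Let $T$ be a mean response with $p<T(p)<1$ and $T(p)\le Cp$ for some constant $C$. Every difficulty level then improves on average. Write $D(k)=\E[(1-p)^k-(1-Q)^k]$ for the pass@$k$ difference.

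\begin{theorem}[Consequences of a frozen kernel]\label{thm:kernel}
Let $Q\mid p\sim\Lam(\alpha,T(p))$ with $0<\alpha<1$.
\begin{enumerate}
\item[(i)] \textbf{Slopes.} Given $p$, $Q$ has mean $T(p)$ and variance $(1-\alpha)T(p)\{1-T(p)\}$. The log-odds of each conditional quantile is $\alpha^{-1}\logit T(p)$ plus a constant, which is zero for the median.
\item[(ii)] \textbf{Lock-in.} Given $p$, the probability that $n$ draws all fail is asymptotic to
\[
\frac{1-T(p)}{T(p)}\cdot\frac{n^{-\alpha}}{\Gamma(1-\alpha)}\qquad(n\to\infty).
\]
Conditionally on this event, all but $O_P(1)$ of the draws in the Pitman--Yor record belong to one block.
\item[(iii)] \textbf{Crossover.} For every $F$, we have $D(1)>0$ and $D(k)<0$ for all large $k$. If $1-T(p)\ge(1-p)^B$ for all $p$, then $D(k)<0$ whenever $k\ge B\,\E K_k$. In particular this holds for all
\begin{equation}\label{eq:ceiling}
k\ge\bar k:=\{B/\Gamma(1+\alpha)\}^{1/(1-\alpha)}.
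\end{equation}
The condition is sharp: if $T(p)\sim Bp$ as $p\to0$ and $k<B\,\E K_k$, then $D(k)>0$ for some $F$.
\item[(iv)] \textbf{Tail exponent.} Suppose $F((0,t])\sim ct^a$ with $0<a<1$, and $T(p)\sim Bp$, as $t,p\to0$. Then
\[
\E(1-p)^k\sim c\,\Gamma(1+a)k^{-a},\qquad
\E(1-Q)^k\sim\frac{c\,\Gamma(1+a)\Gamma(1-a)}{B^a\,\Gamma(1-a\alpha)}\,k^{-a\alpha}.
\]
\end{enumerate}
\end{theorem}

To illustrate, take $\logit T(p)=\logit p+\gamma$ with $\gamma>0$, for which $B=e^\gamma$. The conditional mean has slope one and lies above the diagonal. Every quantile has slope $1/\alpha>1$, and the median falls below the diagonal once $\logit p<-\gamma/(1-\alpha)$. A uniform improvement in the mean therefore looks like sharpening when one follows the typical prompt.

Part~(ii) says that long runs of failure occur with polynomial probability, where a deterministic curve would make them exponentially rare. It also says how they occur: a single wrong strategy has taken nearly all the mass.

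The ceiling in part~(iii) is very sensitive to $\alpha$. At $B=2$ it is about $8$, $46$ and $1500$ for $\alpha=0.6$, $0.8$ and $0.9$. Checkpoints with the same pass@1 gain can thus cross inside or far outside a measured window.

\paragraph{Comparison with fitted kernels.}
Matching the variance in part~(i) to a Beta kernel of precision $\phi$ gives $\alpha=\phi/(1+\phi)$. The ten Beta-Binomial refits of \citet{yang2026} have $\phi$ between $1.4$ and $8.2$ and mean slopes between $0.76$ and $0.96$. Ignoring their fitted atom at zero, the implied quantile slopes lie between $1.03$ and $1.59$. All ten exceed one, as the single-curve slopes do, although the latter are larger ($1.16$ to $2.30$) and are not quantile estimates. This is a consistency check and does not test the law.

\section{When RLVR Freezes: A Sharp Threshold in the KL Coefficient}\label{sec:threshold}

\subsection{The Two-Level Model}

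Theorem~\ref{thm:rl} leaves $\alpha$ implicit. We now compute it in a model that can realize any mean response allowed in Section~\ref{sec:kernel}. Fix $F$, a number $m\in(0,1)$, and a function $T$ with $p<T(p)<1$ and $T(p)\le p/m$. Let $M,N\to\infty$ under the following conditions.
\begin{enumerate}
\item[(A1)] \emph{Base policy.} A set $\G$ of skilled strategies has base mass $m$, and $\max_s\pi_0(s)\le M^{-1+o(1)}$.
\item[(A2)] \emph{Skill.} Each prompt has a difficulty $p\sim F$. Given $p$, each skilled strategy succeeds with probability $T(p)$, and each other strategy with probability $\rho(p)=\{p-mT(p)\}/(1-m)$.
\item[(A3)] \emph{Weak dependence.} For $s\ne s'$, $|\Cov(r_s,r_{s'}\mid p)|\le\chi_M$, where $\chi_M\log M\to0$.
\item[(A4)] \emph{Sample size.} $N/\log^3M\to\infty$.
\end{enumerate}
On a held-out prompt $x$, let $P=\sum_s\pi_0(s)r_s(x)$ and $Q=\sum_s\pi_\lambda(s)r_s(x)$. Define
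\[
v=\E\big[T(p)\{1-T(p)\}\big],\qquad \lambda_c=\sqrt{\frac{v}{2N\log M}}.
\]

\begin{theorem}[Freezing threshold]\label{thm:threshold}
Assume (A1)--(A4). Let $\lambda\to0$ with $\lambda/\lambda_c\to\varrho\in[0,\infty]$, and put $\alpha=\min(1,\varrho)$.
\begin{enumerate}
\item[(i)] \textbf{Kernel.} Over the training set and the held-out prompt, $(P,Q)$ converges in law to a pair with $P=p\sim F$ and $Q\mid p\sim\Lam(\alpha,T(p))$.
\item[(ii)] \textbf{Crossover.} The expected pass@$k$ difference converges to the corresponding $D(k)$, uniformly in $k$ if $\alpha>0$. The gain $D(1)=\E[T(p)-p]$ does not depend on $\alpha$. If $\alpha=1$, then $D(k)>0$ for every $k$. If $\alpha<1$, then $D(k)<0$ for all large $k$.
\item[(iii)] \textbf{Individual runs.} Suppose $0<\alpha<1$ and $1-T(p)\ge(1-p)^B$ for all $p$. Let $\tilde D(k)$ be the held-out difference for the realized training set. Then $\tilde D(1)\to D(1)$ in probability, and for each fixed $k$,
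\[
\limsup\Pr\{\tilde D(k)\ge0\}\le(\bar k/k)^{1-\alpha}.
\]
\end{enumerate}
\end{theorem}

Training therefore has two stages. In the first, the policy moves its mass onto skilled strategies and collects the whole pass@1 gain. The second begins at time $1/\lambda_c$, when the policy starts to choose among skilled strategies according to their luck on the training set. Training and held-out pass@1 differ by $O_P(\sqrt{\log M/N})$ throughout, so their limits do not reveal the change. Meanwhile $k$ attempts come to be worth about $k^{\lambda/\lambda_c}$.

Parts~(i) and~(ii) average over training sets. If a benchmark consists of many independent task families, each with its own strategies and training prompts, the law of large numbers turns this into the kernel of one checkpoint across prompts. With a single family, the surviving weights are common to all prompts and vary between runs. Part~(iii) shows that the crossover still occurs in individual runs.

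\subsection{Collapse Without Any Assumption on Dependence}

The scale $(N\log M)^{-1/2}$ is not an artifact of (A3).

\begin{proposition}[Collapse for arbitrary strategies]\label{prop:free}
Let the rewards $r_s(x)\in\{0,1\}$ have any joint law, and let $m$ be the base mass of the strategies that maximize $R_s$. Averaged over training sets, the held-out performance of $\pi_\lambda$ satisfies
\[
\text{pass@}k-\text{pass@}1\le(k-1)\,\E[Q(1-Q)],\qquad
\E[Q(1-Q)]\le(3+\lambda N)\sqrt{\frac{\log M}{2N}}+\lambda\log\frac1m .
\]
\end{proposition}

Suppose $N\gg\log M$, $\lambda\ll(N\log M)^{-1/2}$ and $\lambda\log(1/m)\to0$. Then repeated sampling brings no asymptotic benefit at any fixed $k$. The base wins at every such budget where its pass@$k$ exceeds $\max_sR_s$ by a fixed margin.

\section{Training Modes That Do Not Freeze}\label{sec:modes}

A linear objective is indifferent between one skilled strategy and a mixture of many, so sampling noise makes the choice. Each of the following procedures avoids this outcome.

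\begin{theorem}[Deterministic limiting kernels]\label{thm:modes}
Assume (A1)--(A4), and let $Q$ be the held-out success probability of the policy described.
\begin{enumerate}
\item[(i)] \textbf{SFT.} For each training prompt that some strategy solves, draw one demonstration from $\pi_0$ conditioned on success. Fit the distribution over strategies by maximum likelihood. Then $Q-\tilde T(p)\to0$ in probability, where
\[
\tilde T=\tilde mT+(1-\tilde m)\rho,\qquad \tilde m=\E[mT(p)/p]>m.
\]
\item[(ii)] \textbf{Strictly concave objectives.} Let $\varphi$ be continuously differentiable, increasing and strictly concave on $[0,1]$. Take any maximizer of
\[
\frac1N\sum_{i=1}^N\varphi\Big(\sum_s\pi(s)r_s(x_i)\Big)-\lambda\KL(\pi\|\pi_0),
\]
with $0\le\lambda\to0$ at any rate. Then $Q-T(p)\to0$ in probability.
\item[(iii)] \textbf{Interpolation.} If $\lambda/\lambda_c\to\alpha\in(0,1)$, the policy proportional to $\pi_0^{1-\alpha}\pi_\lambda^{\alpha}$ satisfies $Q-T(p)\to0$ in probability.
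\end{enumerate}
In all three cases the limiting pass@$k$ difference is positive for every $k$.
\end{theorem}

Since $p<\tilde T\le T$, SFT gains no more than RLVR at $k=1$ and stays ahead of the base. This is the ordering in the controlled runs of \citet{yang2026}. Part~(ii) covers the pass@$j$ objective for any $j\ge2$, and $\log(c+q)$ for any $c>0$. Part~(iii) turns the mean-collapse counterfactual of \citet{yang2026}, which replaces the kernel by its conditional mean, into a policy that can be sampled.

\section{Related Work}\label{sec:related}

\paragraph{Explanations of the crossover.}
The kernel formulation and the observations that motivate this paper are due to \citet{yang2026}. \citet{dang2025} bound pass@$k$ through the mean and variance of per-prompt success, and find empirically that weight interpolation restores it. \citet{wang2026} attribute the crossover to polarized success rates, and \citet{zhou2026} to commitment on boundary prompts. \citet{zhang2026} observe collapse onto an answer other than the base model's mode. \citet{schaeffer2025} relate power-law pass@$k$ curves to the lower tail of prompt difficulty.

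The closest theory is that of \citet{liu2026}, whose shared-strategy tilt we use. That paper proves that a pass@1 gain must hurt some prompt when every strategy is the sole solver of some prompts, and that a crossover follows under a further coverage condition. Our model has overlapping strategies, and its loss comes from the finite training sample. To our knowledge, none of these works derives the law of the kernel or a critical KL coefficient.

\paragraph{Freezing and Poisson--Dirichlet weights.}
With equal logits, \eqref{eq:noisy} is the random energy model of \citet{derrida1981}. Its freezing point and Poisson--Dirichlet weights are classical \citep{ruelle1987,bovier2006}. Such weights have been established for many other specified ensembles \citep{bolthausen2008,arguinkistler2014,concetti2026}. \citet{ruzmaikina2005} and \citet{arguin2007} characterize their mixtures as the laws invariant under independent reweighting. The identities of \citet{ghirlanda1998} yield them for generic parameters \citep{talagrand2003,panchenko2013}, and \citet{jagannath2017} gives finite-volume versions.

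Steps~1 and~5 of our proof of Theorem~\ref{thm:univ} are the standard Ghirlanda--Guerra argument. The new part, Steps~2--4, identifies the strategies that carry the weights. It shows that they are independent draws from the deterministic mean policy, in total variation and uniformly over the logits. Pass@$k$ requires this because correctness may depend on the logits in any way.

\paragraph{Statistical mechanics of learning.}
Freezing of Gibbs learners goes back to \citet{seung1992}. Spin-glass methods have been applied to RLVR landscapes \citep{rubin2026} and to repeated-sampling attacks on language models \citep{halder2026}. Theorem~\ref{thm:rl} uses Lindeberg replacement as in \citet{chatterjee2005} and \citet{carmona2006}. Proposition~\ref{prop:free} is a finite-sample form of the relation between posterior variance and generalization gap studied by \citet{watanabe2010}.

\section{Conclusion}\label{sec:conclusion}

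Under the assumptions above, the dispersion that RLVR creates has a specific law and a specific cause.
\begin{enumerate}
\item For most large scales, independent Gaussian noise turns any softmax policy into an approximate Pitman--Yor process. Its success probability is then approximately Lamperti distributed.
\item One parameter governs the quantile slopes, the lock-in probability, the first-loss ceiling and the change in tail exponent.
\item In the two-level model, that parameter is $\min(1,\lambda/\lambda_c)$. The pass@1 gain is complete before freezing begins, so the crossover can be removed without giving up any of it.
\end{enumerate}
The model also answers the question of which prompts lock in. They are the prompts on which the luckiest strategy of the training set happens to be wrong.

\paragraph{Limitations.}
We model strategies rather than tokens. The training results concern exact optimizers, and do not cover sampled GRPO with normalized advantages. The explicit threshold uses many equally skilled, weakly dependent strategies; with strong dependence we have only Proposition~\ref{prop:free}. The constants in Theorem~\ref{thm:univ} are too large for numerical use, and we do not claim that its rate is optimal. Real SFT checkpoints also show dispersion \citep{yang2026,dang2025}, which our SFT model does not produce. We ran no new experiments.

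\appendix
\section{Proofs and Notation}\label{app:proofs}

\begin{center}\small
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$\mu,\ \alpha,\ \delta$ & Mean policy, probability that two draws differ, and $\E|g_{s_1}/\sigma-\alpha|$\\
$d_k,\ K_k$ & Distance to the Pitman--Yor record, and its number of blocks\\
$R_s,\ \hat R_s,\ \bar r_s$ & Mean reward, training reward, and centered reward $r_s-R_s$\\
$\eta$ & Weight $1/(\lambda N)$ of one training prompt in the logits\\
$\|\cdot\|$ & The $\ell^1$ norm over strategies\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Proof of Theorem~\ref{thm:univ} (Universality)}

The case $M=1$ is trivial, so assume $M\ge2$, which gives $0<\alpha<1$. Put $\varepsilon=\delta+3/\sigma$. For a nonnegative vector $y$, a probability vector $\nu$ and $c\ge0$, we have $|\|y\|-c|\le\|y-c\nu\|$. Hence
\begin{equation}\label{eq:normalize}
\big\|y-\|y\|\nu\big\|\le2\|y-c\nu\|.
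\end{equation}

\paragraph{Step 1: repeated strategies.}
Let $H_n=(s_1,\dots,s_n)$. Fix a sequence $\mathbf s$ of length $n$ in which $s$ occurs $n_s$ times. Gaussian integration by parts gives
\[
\E[g_s\one\{H_n=\mathbf s\}]=\sigma\big\{n_s\Pr(H_n=\mathbf s)-n\Pr(H_n=\mathbf s,\ s_{n+1}=s)\big\}.
\]
Taking $n=1$ and summing shows that $\E g_{s_1}=\sigma\alpha$. For general $n$, subtract $\sigma\alpha\Pr(H_n=\mathbf s)$ from both sides and sum absolute values over $\mathbf s$ and over the strategies occurring in it. This yields
\[
\E\sum_{s\in H_n}\Big|\Pr(s_{n+1}=s\mid H_n)-\frac{n_s-\alpha}{n}\Big|
\le\frac1n\sum_{i\le n}\E\Big|\frac{g_{s_i}}{\sigma}-\alpha\Big|=\delta .
\]
Let $w_n(s)=\Pr(s_{n+1}=s\mid H_n)\one\{s\notin H_n\}$. If $H_n$ has $b$ blocks, then $|\|w_n\|-b\alpha/n|$ is at most the sum on the left. The first draw has law $\mu$ in both records. Coupling them one draw at a time therefore gives
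\begin{equation}\label{eq:chain}
d_k\le k\delta+\frac12\sum_{n<k}\E\big\|w_n-\|w_n\|\mu\big\|.
\end{equation}

\paragraph{Step 2: clocks.}
Given $g$, let each strategy $s$ ring at the points of an independent Poisson process of rate $e^{z_s+\sigma g_s}$. The successive ringers are i.i.d.\ from $\pi$, and we take them as $s_1,s_2,\dots$. Measure time on the logarithmic scale. Let $U_n$ be the time of the $n$th ring overall. The first ring of $s$ occurs at
\[
\tau_s=\log E_s-z_s-\sigma g_s,\qquad E_s\sim\mathrm{Exp}(1).
\]
Unconditionally, the pairs consisting of $g_s$ and the clock of $s$ are independent across $s$.

Let $f_s$ and $F_s$ be the smooth positive density and the distribution function of $\tau_s$. Put $h_s=f_s/(1-F_s)$ and $\Lambda_s=-\log(1-F_s)$. Gaussian integration by parts gives
\[
A_s(u):=\frac{f_s'(u)}{f_s(u)}=\frac{\E[g_s\mid\tau_s=u]}{\sigma},\qquad
h_s(u)=-\frac{\E[g_s\mid\tau_s>u]}{\sigma}.
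\]
For an event $\mathcal E$ and $t>0$, Jensen's inequality gives $\exp(-t\E[g_s\mid\mathcal E])\le e^{t^2/2}/\Pr(\mathcal E)$. Optimizing over $t$ proves the first of the following relations, and differentiation proves the second:
\begin{equation}\label{eq:hazard}
h_s(u)\le\sqrt{2\Lambda_s(u)}/\sigma,\qquad h_s'=(A_s+h_s)h_s.
\end{equation}

Define the vector of discovery rates by $\xi_s(u)=h_s(u)\one\{\tau_s\ge u\}$. If $\Psi(u)\ge0$ is determined by the rings strictly before $u$, then
\begin{equation}\label{eq:comp}
\E\Psi(\tau_s)=\E\int\Psi(u)\xi_s(u)\,du.
\end{equation}
To see this, note that on $\{\tau_s\ge u\}$ the variable $\Psi(u)$ equals a function $\tilde\Psi(u)$ of the other clocks. These are independent of $\tau_s$, so both sides equal $\int\E\tilde\Psi(u)f_s(u)\,du$.

Put $c_s=|A_s-\alpha|+2h_s$. We claim that
\begin{equation}\label{eq:defect}
\E\sum_sc_s(\tau_s)\one\{\tau_s\le U_k\}\le k\varepsilon.
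\end{equation}
Almost surely, $\tau_s\le U_k$ exactly when $\tau_s$ precedes the $k$th ring of the other clocks. Given $\tau_s$, this event is independent of $g_s$. So the terms $|A_s-\alpha|$ contribute at most $\E\sum_s|g_s/\sigma-\alpha|\one\{\tau_s\le U_k\}\le k\delta$.

Given the other clocks, the indicator is nonincreasing in $\tau_s$. The variable $\Lambda_s(\tau_s)$ is increasing in $\tau_s$ and is standard exponential. By \eqref{eq:hazard} and Chebyshev's association inequality,
\[
\E[h_s(\tau_s)\one\{\tau_s\le U_k\}]\le\sqrt2\,\Pr(\tau_s\le U_k)/\sigma .
\]
These probabilities sum to at most $k$, which proves \eqref{eq:defect}.

\paragraph{Step 3: the discovery rates keep their proportions.}
By \eqref{eq:hazard}, the vector measure $d\xi-\alpha\xi\,du$ has total variation on $(-\infty,t)$ at most
\[
\Delta(t)=\sum_s\int_{-\infty}^t(|A_s-\alpha|+h_s)\xi_s\,du+\sum_sh_s(\tau_s)\one\{\tau_s<t\}.
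\]
For $u<t$, the difference $e^{-\alpha(t-u)}\xi(t)-\xi(u)$ is the integral of $e^{-\alpha(t'-u)}$ against this measure over $t'\in[u,t)$. Integrating norms over $u$ gives the pathwise bound
\begin{equation}\label{eq:backward}
\int_{-\infty}^t\big\|\xi(u)-e^{-\alpha(t-u)}\xi(t)\big\|\,du\le\frac{\Delta(t)}{\alpha}.
\end{equation}
By \eqref{eq:comp} and \eqref{eq:defect}, $\E\Delta(U_k)\le k\varepsilon$.

Choose $u_0$ with $\sum_s\Lambda_s(u_0)=1$, and let $\omega$ be the deterministic probability vector $(\Lambda_s(u_0))_s$. For $u\le u_0$, the probability that no clock other than $s$ has rung by time $u$ is at least $1/e$. So \eqref{eq:defect} with $k=1$ gives
\begin{equation}\label{eq:early}
\E\Delta(u_0)=\sum_s\int_{-\infty}^{u_0}c_sf_s\,du\le3\varepsilon.
\end{equation}
Also $f_s(u_0)\le h_s(u_0)\le\sqrt2/\sigma\le\varepsilon$. Hence
\[
\alpha F_s(u_0)=f_s(u_0)-\int_{-\infty}^{u_0}(A_s-\alpha)f_s\,du\le4\varepsilon.
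\]
Put $\zeta=\|\omega-\int_{-\infty}^{u_0}\xi\,du\|$. Then
\[
\E\zeta=\sum_s\int_{-\infty}^{u_0}h_sF_s\,du\le\max_sF_s(u_0)\le4\varepsilon/\alpha.
\]

Let $\nu(t)=\xi(t)/\|\xi(t)\|$, with $\nu(t)=\omega$ if $\xi(t)=0$. For $t\ge u_0$, restrict the integral in \eqref{eq:backward} to $u\le u_0$. This gives $\|\omega-c\nu(t)\|\le\zeta+\Delta(t)/\alpha$ for some $c\ge0$. By \eqref{eq:normalize},
\begin{equation}\label{eq:direction}
\|\nu(t)-\omega\|\le2\zeta+2\Delta(t)/\alpha\qquad(t\ge u_0).
\end{equation}

\paragraph{Step 4: new strategies.}
We bound $J_k=\E\sum_s\|\nu(\tau_s)-\omega\|\one\{\tau_s\le U_k\}$. At most $k$ terms are nonzero. By \eqref{eq:direction}, those with $\tau_s>u_0$ contribute at most $k(8+2k)\varepsilon/\alpha$.

By \eqref{eq:comp}, those with $\tau_s\le u_0$ contribute at most $\E\int_{-\infty}^{u_0}\|\xi-\|\xi\|\omega\|\,du$. Insert $\nu(u_0)$ and use $\int_{-\infty}^{u_0}\|\xi\|\,du\le1$. By \eqref{eq:normalize} and \eqref{eq:backward}--\eqref{eq:direction}, this contribution is at most
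\[
\E\big[2\Delta(u_0)/\alpha+\|\nu(u_0)-\omega\|\big]\le\E\big[4\Delta(u_0)/\alpha+2\zeta\big]\le20\varepsilon/\alpha.
\]
Thus $J_k\le30k^2\varepsilon/\alpha$.

Apply \eqref{eq:comp} to $\Psi(u)=\one\{H_n=\mathbf s,\ U_n<u\le U_{n+1}\}$. Apply it also to $\Psi\nu_s$ at each first ring, and sum over the strategies. Since $\|\xi\|\nu_s=\xi_s$, the two results agree, so
\[
w_n=\E\big[\nu(U_{n+1})\one\{s_{n+1}\notin H_n\}\,\big|\,H_n\big].
\]
The same argument for the first draw gives $\mu=\E\nu(U_1)$, and hence $\|\mu-\omega\|\le J_1$. The sum in \eqref{eq:chain} is therefore at most $J_k+kJ_1\le60k^2\varepsilon/\alpha$. We conclude that $d_k\le31k^2\varepsilon/\alpha$.

In either record, the $k$ draws form a single block except with probability at most $k\alpha$, and the first label has law $\mu$. So also $d_k\le2k\alpha$. Multiplying the two bounds gives $d_k^2\le62k^3\varepsilon$, which proves \eqref{eq:pointwise}.

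\paragraph{Step 5: averaging over the scale.}
The function $X(\sigma)=\max_s(z_s+\sigma g_s-\log E_s)$ is convex. At each fixed $\sigma$ its derivative is $g_{s_1}$ almost surely. So $\bar X=\E X$ is convex, with $\bar X'(\sigma)=\sigma\alpha\in[0,\sigma]$.

Given $g$, $X$ equals $\log\sum_se^{z_s+\sigma g_s}$ plus a standard Gumbel variable. The first term is $\sigma$-Lipschitz in $g$ for the Euclidean norm, so the Gaussian Poincar\'e inequality gives $\Var X(\sigma)\le\sigma^2+2$. Bound $X'(\sigma)$ above and below by difference quotients with step $\ell\in(0,\sigma]$, and compare these with the quotients of $\bar X$. We obtain
\begin{equation}\label{eq:convex}
\sigma\delta=\E|X'(\sigma)-\bar X'(\sigma)|\le\frac{3\sqrt{(\sigma+\ell)^2+2}}{\ell}+\bar X'(\sigma+\ell)-\bar X'(\sigma-\ell).
\end{equation}
Take $\ell=\sqrt S$ and $\sigma\in[S,2S]$. The first term is at most $10\sqrt S$. The average of the remaining difference is at most $S^{-1}\int_{2S-\ell}^{2S+\ell}\sigma\,d\sigma=4\sqrt S$. So the average of $\varepsilon$ is at most $17/\sqrt S$. Jensen's inequality and \eqref{eq:pointwise} give \eqref{eq:average}. \hfill$\square$

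\subsection{Proof of Theorem~\ref{thm:rl} (Training Noise)}

The bound is trivial if $\eta>1$, so assume $\eta\le1$. Fix a set of records, and let $\Phi(y)$ be its probability under the softmax with logits $y$. Then $\Phi$ is a sum of distinct terms $\prod_{i\le k}\pi(s_i)$, and all such terms together sum to one.

Differentiating a monomial of degree $n$ in $y_s$ multiplies it by $n_s-n\pi(s)$. Summed over $s$, this produces monomials of degree at most $n+1$ whose absolute values total at most $2n$ times the original. By induction, the absolute values of all partial derivatives of $\Phi$ of order $j$ sum to at most $2^jk(k+1)\cdots(k+j-1)$. This bound does not involve $M$.

The logits of $\pi_\lambda$ are $z+\eta\sum_{i\le N}\bar r(x_i)$. Replace the $N$ summands one at a time by independent vectors $\eta\sqrt v\,g^{(i)}$, with $g^{(i)}$ standard Gaussian. Taylor's theorem and $|\bar r_s|\le1$ give the first expansion below. The heat equation gives the second.
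\begin{align*}
\E\Phi(y+\eta\bar r(x))&=\Phi(y)+\frac{\eta^2}2\sum_{s,s'}\Cov(r_s,r_{s'})\,\partial_{ss'}\Phi(y)+O_k(\eta^3),\\
\E\Phi(y+\eta\sqrt v\,g)&=\Phi(y)+\frac{\eta^2v}2\sum_s\partial_{ss}\Phi(y)+O_k(\eta^4).
\end{align*}
Adding a constant to all logits leaves $\Phi$ unchanged, so $\sum_{s'}\partial_{ss'}\Phi=0$. The second-order terms therefore differ by
\[
-\frac{\eta^2}4\sum_{s\ne s'}\{\Var(r_s-r_{s'})-2v\}\,\partial_{ss'}\Phi=O_k(\eta^2\chi).
\]
Summing over the $N$ replacements proves the bound.

For the second statement, apply the first with $v'=N(\lambda\sigma)^2\in[v,v+\lambda^2\sigma^2]$ in place of $v$. The noise scale is then exactly $\sigma$, and $\chi$ increases by at most $2\lambda^2\sigma^2$. The error is $O_{k,v}(\lambda S^4+\chi S^2+\lambda^2S^4)\to0$. The logits $z$ do not depend on $\sigma$, so \eqref{eq:average} applies. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:kernel} (The Lamperti Kernel)}

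We use three standard facts. First, $\E Y^t=\Gamma(1-t/\alpha)/\Gamma(1-t)$ for $t<\alpha$, and $\Pr(Y>y)\sim y^{-\alpha}/\Gamma(1-\alpha)$ as $y\to\infty$. Second, by the Abelian theorem, $\Pr(Q\le t)\sim ct^b$ as $t\to0$ implies $\E(1-Q)^k\sim c\,\Gamma(1+b)k^{-b}$. Third, the Pitman--Yor block sizes after $n$ draws, listed in uniformly random order, equal $(n_1,\dots,n_b)$ with probability
\begin{equation}\label{eq:sizes}
\frac{n}{\alpha b}\prod_{j=1}^bq_{n_j},\qquad q_j=\frac{\alpha\,\Gamma(j-\alpha)}{\Gamma(1-\alpha)\,j!},\qquad\sum_{j\ge1}q_j=1
\end{equation}
\citep[Chapter~3]{pitman2006}. Write $\theta=T(p)$ and $V=\theta/(1-\theta)$.

\paragraph{Part (i).}
Use \eqref{eq:dual} with $k=1,2$ and $\Pr(K_2=1)=1-\alpha$. The quantile statement follows from \eqref{eq:lamperti} and the symmetry of $\log(Y/Y')$.

\paragraph{Part (ii).}
Since $y^\alpha\Pr(Y'>y)$ is bounded, dominated convergence gives
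\[
\Pr\Big(\frac Q{1-Q}\le t\Big)=\Pr\Big(Y'\ge\frac{V^{1/\alpha}Y}{t}\Big)\sim\frac{t^\alpha}{V\,\Gamma(1-\alpha)\Gamma(1+\alpha)}.
\]
The Abelian theorem gives the stated failure probability.

Fix an integer $L$ and take $n>2L$. By \eqref{eq:sizes}, the probability that all draws fail and some block has at least $n-L$ draws is
\[
\sum_{b\ge1}(1-\theta)^b\sum_{n_2+\dots+n_b\le L}\frac n\alpha\,q_{n-n_2-\dots-n_b}\prod_{j=2}^bq_{n_j}.
\]
This is a finite sum, and $nq_{n-j}/\alpha\sim n^{-\alpha}/\Gamma(1-\alpha)$ for fixed $j$. Its ratio to the total failure probability thus tends to
\[
V\sum_{b\ge1}(1-\theta)^b\sum_{n_2+\dots+n_b\le L}\ \prod_{j=2}^bq_{n_j}.
\]
As $L\to\infty$, this increases to $V\sum_{b\ge1}(1-\theta)^b=1$.

\paragraph{Part (iii).}
Clearly $D(1)=\E[T(p)-p]>0$. Suppose $1-T(p)\ge(1-p)^B$, which forces $B>1$. If $k\ge B\,\E K_k$, then $k\ge2$ and $K_k$ is not constant. Jensen's inequality gives
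\begin{equation}\label{eq:jensen}
\E(1-\theta)^{K_k}>(1-\theta)^{\E K_k}\ge(1-p)^{B\,\E K_k}\ge(1-p)^k.
\end{equation}
By \eqref{eq:blocks}, this applies to all $k\ge\bar k$. If $T(p)\sim Bp$, then
\[
(1-p)^k-\E(1-\theta)^{K_k}=p(B\,\E K_k-k)+o(p).
\]
A point mass at a small $p$ therefore proves sharpness.

For a general $T$, put $p_0=1/(2C)$. If $p\le p_0$, then $1-T(p)\ge e^{-2Cp}\ge(1-p)^{2C}$. So \eqref{eq:jensen} holds for all these $p$ once $k$ is large. If $p>p_0$, the base fails with probability at most $(1-p_0)^k$. The trained policy fails with probability at least
\[
(1-\theta)\Pr(K_k=1)=(1-\theta)\prod_{j<k}(1-\alpha/j)\ge(1-\theta)(1-\alpha)/k.
\]
Thus each of the two ranges that has positive $F$-mass contributes a negative amount for large $k$.

\paragraph{Part (iv).}
The base statement is the Abelian theorem. Because $T(p)>p$ and $T(p)\sim Bp$, we have $\Pr(V\le y)\sim cB^{-a}y^a$, and $y^{-a}\Pr(V\le y)$ is bounded. Since $a<1$, dominated convergence gives
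\[
\Pr\Big(\frac Q{1-Q}\le t\Big)=\Pr\big(V\le(tY'/Y)^\alpha\big)\sim cB^{-a}t^{a\alpha}\,\frac{\Gamma(1-a)\Gamma(1+a)}{\Gamma(1-a\alpha)\Gamma(1+a\alpha)}.
\]
Apply the Abelian theorem once more. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:free} (Collapse for Arbitrary Strategies)}

The first inequality follows from $1-(1-Q)^{k-1}\le(k-1)Q$. For the second, put $\epsilon_N=\sqrt{\log M/(2N)}$ and $R^\star=\max_sR_s$. Hoeffding's lemma gives $\E\max_s(\hat R_s-R_s)\le\epsilon_N$. In \eqref{eq:gibbs}, compare $\pi_\lambda$ with $\pi_0$ conditioned on the optimal strategies. This gives
\begin{equation}\label{eq:regret}
\E\sum_s\pi_\lambda(s)(R^\star-R_s)\le\lambda\log(1/m)+\epsilon_N.
\end{equation}
The left side also bounds $\E\Var_{\pi_\lambda}(R)$, because $0\le R^\star-R_s\le1$.

For a fresh prompt $x$, let $\langle\cdot\rangle_t$ denote the average under the policy proportional to $\pi_\lambda(s)e^{t\bar r_s(x)}$. At $t=0$ we have $\E\langle\bar r(x)\rangle_0=0$. At $t=\eta$, the policy is symmetric in $x_1,\dots,x_N$ and $x_{N+1}:=x$. Hence
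\[
\E\langle\bar r(x)\rangle_\eta=\E\Big\langle\frac1{N+1}\sum_{i\le N+1}\bar r(x_i)\Big\rangle_\eta\le\epsilon_N.
\]
The $t$-derivative of $\langle\bar r(x)\rangle_t$ is the variance of $\bar r(x)$ under the tilted policy. That policy has density at least $e^{-2t}$ with respect to $\pi_\lambda$, so the variance is at least $e^{-2t}\Var_{\pi_\lambda}(\bar r(x))$. Integrating over $t\in[0,\eta]$ gives
\[
\E\Var_{\pi_\lambda}(\bar r(x))\le\frac{2\epsilon_N}{1-e^{-2\eta}}\le(2+\lambda N)\epsilon_N.
\]
Finally, $Q(1-Q)=\Var_{\pi_\lambda}(\bar r(x)+R)$, and the cross term has mean zero over $x$. Adding the two variance bounds completes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:threshold} (Freezing Threshold)}

For any policy $\pi$ independent of the test prompt, (A2) and (A3) give
\begin{equation}\label{eq:cheb}
\begin{aligned}
\E\Big[\sum_s\pi(s)r_s(x)\,\Big|\,p,\pi\Big]&=\pi(\G)T(p)+\{1-\pi(\G)\}\rho(p),\\
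\Var\Big(\sum_s\pi(s)r_s(x)\,\Big|\,p,\pi\Big)&\le\sum_s\pi(s)^2+\chi_M.
\end{aligned}
\end{equation}
In particular, $P-p\to0$ in probability.

Skilled strategies share the maximal mean reward, and exceed the others by the constant $\E[T-\rho]>0$. So \eqref{eq:regret} gives $\E\pi_\lambda(\G)\to1$. For fixed $k$, we may therefore replace $\pi_\lambda$ by $\pi_\lambda(\cdot\mid\G)$. This is the policy \eqref{eq:gibbs} on $\G$, with base weights $b_s=\pi_0(s)/m$. Put $\sigma=\lambda^{-1}\sqrt{v/N}$, so that $\sigma/\sqrt{2\log M}=\lambda_c/\lambda$.

\paragraph{The case $\varrho=0$.}
Proposition~\ref{prop:free} gives $\E[Q(1-Q)]\to0$, and \eqref{eq:cheb} gives $\E[Q\mid p]\to T(p)$. Hence the conditional law of $Q$ tends to Bernoulli$(T(p))$.

\paragraph{Reduction to Gaussian noise when $\varrho>0$.}
Now $\sigma=O(\sqrt{\log M})$. For distinct skilled strategies, $|\Var(r_s-r_{s'})-2v|\le2\chi_M$. The error in Theorem~\ref{thm:rl} is thus $O(\sigma^3/\sqrt N+\chi_M\sigma^2)$, which tends to zero by (A3) and (A4). It suffices to study \eqref{eq:noisy} on $\G$ with $z_s=\log b_s$.

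\paragraph{The case $\varrho=\infty$.}
Here $\sigma^2=o(\log M)$. The sum $Z=\sum_sb_se^{\sigma g_s-\sigma^2/2}$ has mean one and variance at most $e^{\sigma^2}\max_sb_s$. Splitting according to whether $Z<1/2$ gives
\[
\Pr(s_1=s_2)\le8e^{\sigma^2}\max_sb_s\to0.
\]
Hence $\E\sum_s\pi_\lambda(s)^2\to0$, and \eqref{eq:cheb} gives $Q-T(p)\to0$ in probability.

\paragraph{The case $0<\varrho<\infty$.}
We use Derrida's formula \citep[Chapter~9]{bovier2006}: if $\sigma/\sqrt{2\log M}\to\beta\ge0$, then
\[
\frac1{\log M}\,\E\log\Big(\frac1M\sum_{s=1}^Me^{\sigma g_s}\Big)\to\psi(\beta)=
\begin{cases}\beta^2,&\beta\le1,\\2\beta-1,&\beta\ge1.\end{cases}
\]
The same limit holds for $\sum_sb_se^{\sigma g_s}$. The upper bound follows from $b_s\le M^{-1+o(1)}$. For the lower bound, the weights that are at least $1/(2M)$ carry half the mass, so there are at least $M^{1-o(1)}$ of them.

In the notation of Step~5, the convex functions $\beta\mapsto\bar X(\beta\sqrt{2\log M})/\log M$ therefore converge to the differentiable function $\psi$. Their derivatives converge locally uniformly on $(0,\infty)$, which means
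\[
\bar X'(\beta\sqrt{2\log M})\big/\sqrt{2\log M}\to\min(\beta,1).
\]
At $\beta=1/\varrho$, this shows that the parameter $\alpha_M=\bar X'(\sigma)/\sigma$ of the Gaussian model tends to $\min(1,\varrho)=\alpha$. Taking $\ell=t\sigma$ in \eqref{eq:convex} gives $\limsup\delta\le2t$ for each $t\in(0,1)$. Thus $\delta\to0$, and $d_k\to0$ by \eqref{eq:pointwise}.

Under $\PY(\alpha_M,\mu)$, two draws form different blocks with equal labels with probability $\alpha_M\sum_s\mu(s)^2$. This event is impossible for an actual policy, so $\alpha_M\sum_s\mu(s)^2\le d_2\to0$. By \eqref{eq:cheb}, $\theta(x):=\sum_s\mu(s)r_s(x)$ satisfies $\theta(x)-T(p)\to0$ in conditional probability given $p$.

The test prompt is independent of training. So Corollary~\ref{cor:two} and Theorem~\ref{thm:rl} give $\E[(1-Q)^k\mid p]\to\E[(1-T(p))^{K_k}\mid p]$ for every $k$. Moments determine laws on $[0,1]$, and \eqref{eq:dual} proves part~(i).

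\paragraph{Part (ii).}
Pointwise convergence follows from part~(i). If $\alpha>0$, neither limiting success probability has an atom at zero. Both failure curves are nonincreasing in $k$ and their limits tend to zero, so the convergence is uniform. For $\alpha=1$, the sign follows from $T(p)>p$. For $0<\alpha<1$, it is Theorem~\ref{thm:kernel}(iii). For $\alpha=0$, we have $D(k)\to-\E[1-T(p)]<0$.

\paragraph{Part (iii).}
The statement about $\tilde D(1)$ follows from \eqref{eq:cheb} and $\pi_\lambda(\G)\to1$. For a list of $b$ strategies, let $W$ be the probability that all of them fail on a fresh prompt. Put $\bar W_b=\E(1-T(p))^b$. If the list is i.i.d.\ from $\mu$, then $\E W=\E(1-\theta(x))^b\to\bar W_b$. With two independent prompts $x,x'$,
\[
\E W^2=\E\Big[\sum_s\mu(s)\{1-r_s(x)\}\{1-r_s(x')\}\Big]^b\to\bar W_b^2.
\]
Indeed, given the two difficulties, the inner sum has mean $\{1-T(p)\}\{1-T(p')\}$ and variance at most $\sum_s\mu(s)^2+3\chi_M$. So $W-\bar W_b\to0$ in $L^2$.

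Let $K$ be the number of distinct strategies among $k$ draws from $\pi_\lambda$. The total variation bounds transfer this convergence to the list of those strategies. Conditioning on $\pi_\lambda$ and applying Jensen's inequality,
\[
\E[(1-Q)^k\mid\pi_\lambda]=\E[\bar W_K\mid\pi_\lambda]+o_P(1)\ge\int(1-p)^{B\,\E[K\mid\pi_\lambda]}\,dF(p)+o_P(1).
\]
Fix $c<1$. On the event $B\,\E[K\mid\pi_\lambda]\le ck$, we get $\tilde D(k)\le\E[(1-p)^k-(1-p)^{ck}]+o_P(1)$, and the expectation is a negative constant. By Markov's inequality, the complementary event has probability at most $B\,\E K_k/(ck)+o(1)$. Let $c\uparrow1$ and use \eqref{eq:blocks}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:modes} (Training Modes)}

\paragraph{Part (i).}
The maximum likelihood estimate $\hat\pi$ is the empirical distribution of the demonstrations. Since $\Pr(P>0)\to1$, their number tends to infinity in probability. Given their number, they are i.i.d.\ with law
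\[
\tilde\pi(s)=\E\big[\pi_0(s)r_s(x)/P\,\big|\,P>0\big].
\]
By \eqref{eq:cheb}, $\sum_{s\in\G}\pi_0(s)r_s(x)-mT(p)\to0$ in probability. Bounded convergence then gives $\tilde\pi(\G)\to\tilde m$.

For any $t>0$,
\[
\max_s\tilde\pi(s)\le\frac{\Pr(P\le t)+\max_s\pi_0(s)/t}{\Pr(P>0)}.
\]
Letting $M\to\infty$ and then $t\downarrow0$ shows that $\max_s\tilde\pi(s)\to0$. Hence $\hat\pi(\G)\to\tilde m$ and $\sum_s\hat\pi(s)^2\to0$ in probability. Apply \eqref{eq:cheb} to $\hat\pi$.

\paragraph{Part (ii).}
The function $\varphi$ is Lipschitz. By symmetrization and the contraction principle \citep[Chapters~4 and~6]{ledoux1991}, the expected supremum over $\pi$ of the gap between the empirical and population averages of $\varphi$ is $O(\sqrt{\log M/N})$. The policy $\pi_0(\cdot\mid\G)$ has penalty $\lambda\log(1/m)\to0$. By \eqref{eq:cheb}, its population value tends to $\E\varphi(T(p))$. So the maximizer satisfies $\liminf\E\varphi(Q)\ge\E\varphi(T(p))$.

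Equation~\eqref{eq:cheb} also gives $\E[Q\mid p]\le T(p)$. Since $\varphi'\ge0$, it follows that
\[
\limsup\E\big[\varphi(T)+\varphi'(T)(Q-T)-\varphi(Q)\big]\le0.
\]
The bracket is nonnegative and continuous on $[0,1]^2$, and it vanishes only when $Q=T$. Therefore $Q-T(p)\to0$ in probability.

\paragraph{Part (iii).}
By \eqref{eq:gibbs}, the interpolated policy is $\pi_{\lambda/\alpha}$. Apply Theorem~\ref{thm:threshold} with $\varrho=1$.

In each case the limiting success probability exceeds $p$, so the limiting pass@$k$ difference is positive for every $k$. \hfill$\square$

\end{document}
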